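# Optimal mass densities and a Weinstock inequality for a biharmonic Steklov problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how a given mass should be distributed along the boundary of a free plate under tension in order to maximize the fundamental tone. On the unit ball of $\mathbb R^N$ the constant density turns out to be optimal if and only if $N\ge4$ and the tension is at least an explicit critical value, equal to $9$ for $N=4$. In dimension four we also prove the sharp inequality $M\lambda_2\le18\pi^2$, where $M$ is the total mass, for all densities on every strictly mean convex domain under small tension. If the mean curvature is negative at some point, this inequality fails for every tension.

**Keywords:** biharmonic operator, Steklov boundary conditions, mass density, Weinstock inequality, mean curvature.

**2020 Mathematics Subject Classification:** Primary 35P15; Secondary 35J40, 49R05, 74K20.

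## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set of class $C^1$, and let $\tau>0$. By a density we mean a function $\rho\in L^\infty(\partial\Omega)$ with positive essential infimum. Buoso and Provenzano [6] introduced the problem

$$
\begin{cases}
\Delta^2u-\tau\Delta u=0,&\text{in }\Omega,\\
\frac{\partial^2u}{\partial\nu^2}=0,&\text{on }\partial\Omega,\\
\tau\frac{\partial u}{\partial\nu}-\operatorname{div}_{\partial\Omega}(D^2u\,\nu)-\frac{\partial\Delta u}{\partial\nu}=\lambda\rho u,&\text{on }\partial\Omega,
\end{cases}\tag{1.1}
$$

where $\nu$ is the outer unit normal. It describes a free plate under tension $\tau$ whose mass $M=\int_{\partial\Omega}\rho\,d\sigma$ lies on the boundary. The lowest eigenvalue is zero, and the next one, $\lambda_2(\rho)$, is the fundamental tone. For $\rho=1$ it is shown in [6] that the unit ball $B$ has fundamental tone $\tau$, and that no domain of the same volume has a higher one (see also [5]).

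Here we keep the plate fixed and move the mass. Is the constant density the best one on the ball? More generally, what is the value of

$$
\Lambda(\Omega,\tau):=\sup_\rho M\lambda_2(\rho)\,?\tag{1.2}
$$

To our knowledge, these questions have not been considered for (1.1).

For the Steklov problem of the Laplacian, Weinstock [15] proved that the corresponding supremum is $2\pi$ on every smooth simply connected planar domain. On a ball of any dimension, the constant density is critical for the symmetric functions of the eigenvalues [11] and maximizes the first positive one (see e.g. [12, Appendix B]). Fewer results are available in order four. Colbois and Provenzano [7] showed that the Neumann eigenvalues of $\Delta^2$ are bounded among interior densities of given mass exactly when $N\ge4$, without identifying the best constants. Sharp constants are known for conformally covariant operators [8, 13]. The closest result to ours is the bound $24\pi^2$ of González and Sáez [8] for the third order boundary operator associated with the Paneitz operator, on manifolds conformal to the four-dimensional ball.

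Problem (1.1) is not conformally covariant, and the answers depend on the tension and on the curvature of the boundary. We prove that the constant density is optimal on $B$ if and only if either $N=4$ and $\tau\ge9$, or $N\ge5$ and $\tau\ge\tau_N$. Here $\tau_N$ is the tension at which the eigenvalue of angular degree two equals $N\tau$. For $N=4$ we obtain

$$
\Lambda(B,\tau)=2\pi^2\max\{9,\tau\}\qquad\text{for all }\tau>0.\tag{1.3}
$$

The constant $18\pi^2$ is not peculiar to the ball. If $\Omega\subset\mathbb R^4$ is of class $C^4$ and has positive mean curvature, then for small $\tau$

$$
M\lambda_2(\rho)\le18\pi^2\qquad\text{for every density }\rho,\tag{1.4}
$$

and the constant is sharp on each such domain. One point of negative mean curvature, or one flat point, makes (1.4) false for every $\tau>0$. Thus mean convexity takes the place that simple connectivity has in Weinstock's theorem.

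We use several known ideas. The trial functions are centered as in Hersch [9], and the stability estimate follows a scheme of Karpukhin, Nahon, Polterovich and Stern [10]. The expansion of the energy of concentrating functions is modelled on [1, 4], and concentrating densities were used to obtain strict eigenvalue inequalities by Petrides [14].

Section 2 contains the variational setting. In Section 3 we compare the spectrum of the ball with that of a conformally invariant form, and in Section 4 we deduce the global and local optimality results for the constant density. Section 5 is devoted to (1.3) and (1.4). Section 6 collects some comments and the cases left open.

## 2. Setting of the optimization problem

For $u,v\in H^2(\Omega)$ we set

$$
Q(u,v)=\int_\Omega D^2u:D^2v+\tau\nabla u\cdot\nabla v\,dx,\qquad Q(u)=Q(u,u).
$$

With a density we associate the probability measure $d\mu=M^{-1}\rho\,d\sigma$ and the variance $\operatorname{Var}_\mu u=\int u^2d\mu-(\int u\,d\mu)^2$. The Rayleigh principle [6, Section 3] reads

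$$
M\lambda_2(\rho)=\min\Big\{\frac{Q(u)}{\operatorname{Var}_\mu u}:u\in H^2(\Omega),\ \operatorname{Var}_\mu u>0\Big\}.\tag{2.1}
$$

Quadratic forms are extended to vector-valued maps $U$ by summing over the components, so that

$$
M\lambda_2(\rho)\operatorname{Var}_\mu U\le Q(U).\tag{2.2}
$$

**Remark 2.3.** By (2.1), $\lambda_2(\rho)$ is continuous and strictly increasing in $\tau$. It diverges as $\tau\to\infty$, being at least $\tau$ times the first positive Steklov eigenvalue of the Laplacian with the same density. Moreover, $Q^{1/2}$ is an equivalent norm on $H^2(\Omega)/\mathbb R$, so the right-hand side of (2.1) is continuous under uniform convergence of non-negative functions $\rho\not\equiv0$. Such functions may therefore be used to bound $\Lambda$ from below.

In low dimension there is no optimal density.

**Proposition 2.4.** *If $N=2,3$, then $\Lambda(\Omega,\tau)=+\infty$.*

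*Proof.* The embedding $H^2(\Omega)\subset C^{0,1/2}(\overline\Omega)$ gives

$$
\operatorname{Var}_\mu u=\tfrac12\iint|u(x)-u(x')|^2d\mu\,d\mu\le CQ(u)\iint|x-x'|\,d\mu\,d\mu.
$$

As in [7], it suffices to concentrate $\mu$ near one point. ∎

Let $S=\partial B$, let $\omega$ be its normalized surface measure, and let $\|\cdot\|$ be the norm of $L^2(\omega)$. We write $f_l$ for the projection of $f$ onto the spherical harmonics of degree $l$, and define

$$
p_l=\frac{l(l+1)\cdots(l+N-2)}{(N-1)!},\qquad \mathcal C(f)=\sum_{l\ge0}p_l\|f_l\|^2.
$$

Note that $p_0=0$, $p_1=1$ and $p_2=N$. We denote the inverse stereographic projection by

$$
\Phi(y)=\frac{(2y,|y|^2-1)}{1+|y|^2},\qquad y\in\mathbb R^{N-1}.
$$

The next statement expresses the conformal covariance of the operator of order $N-1$ on $S$, see [2, 3]. The Fourier transform is taken to be unitary.

**Theorem 2.5.** *If $f\in H^{(N-1)/2}(S)$, then $\mathcal C(f\circ\phi)=\mathcal C(f)$ for every Möbius transformation $\phi$ of $S$. If in addition $f\circ\Phi$ has compact support, then*

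$$
\int_{\mathbb R^{N-1}}|\xi|^{N-1}|\widehat{f\circ\Phi}|^2d\xi=(N-1)!\,|S|\,\mathcal C(f).
$$

## 3. The spectrum of the ball. The critical tension

In this section and the next, $\Omega=B$. For $f\in H^{3/2}(S)$ let

$$
q(f)=|S|^{-1}\min\{Q(u):u\in H^2(B),\ u|_S=f\}.
$$

The eigenvalues of $q$ are those of (1.1) with $\rho=1$. They were computed in [6, Section 5], but we need them in a different form. Below, $I_\kappa$ is the modified Bessel function of the first kind.

**Lemma 3.1.** *We have $q(f)=\sum_l\lambda_{(l)}\|f_l\|^2$, where*

$$
\lambda_{(l)}=\tau l+l(l-1)(2l+N-2)-\frac{l^2(l-1)^2}{2l+1+\gamma_l},\qquad
\gamma_l=\sqrt\tau\,\frac{I_{l+N/2+1}(\sqrt\tau)}{I_{l+N/2}(\sqrt\tau)}.\tag{3.2}
$$

*Moreover $0<\gamma_l<\tau/(2l+N+2)$. For $l\ge2$, the ratio $\lambda_{(l)}/\tau$ is at least $l$ and is strictly decreasing in $\tau$.*

*Proof.* The form $q$ is continuous and $O(N)$-invariant, hence diagonal by Schur's lemma. Let $Y$ be a spherical harmonic of degree $l$ with $\int_SY^2d\sigma=1$, and let $h=r^lY$. From $2|D^2h|^2=\Delta|\nabla h|^2$ we get

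$$
Q(h)=l(l-1)(2l+N-2)+\tau l.
$$

Put $i_l(z)=z^{1-N/2}I_{l+N/2-1}(z)$, and let $v$ be the multiple of $\big(i_l(\sqrt\tau r)-i_l(\sqrt\tau)r^l\big)Y$ such that $v_r=Y$ on $S$. Then $\Delta^2v=\tau\Delta v$, and $v=0$ on $S$. The recurrences

$$
zI_\kappa'-\kappa I_\kappa=zI_{\kappa+1},\qquad zI_\kappa=2(\kappa+1)I_{\kappa+1}+zI_{\kappa+2}
$$

give the bound on $\gamma_l$ and show that $\Delta v=(2l+N+\gamma_l)Y$ on $S$. Hence $v_{rr}=bY$ on $S$, with $b=2l+1+\gamma_l$.

If $u$ is smooth with $\Delta^2u=\tau\Delta u$, and $w\in H^2(B)\cap H^1_0(B)$, integration by parts gives $Q(u,w)=\int_Su_{rr}w_r\,d\sigma$. Thus $Q(v)=b$, and $u=h-l(l-1)b^{-1}v$ is $Q$-orthogonal to all such $w$. So $u$ is the minimal extension of $Y$, and $Q(u)=Q(h)-l^2(l-1)^2/b$. This is (3.2).

Finally, $\lambda_{(l)}/\tau$ is the minimum of $\int_B\tau^{-1}|D^2u|^2+|\nabla u|^2$ over the extensions of $Y$. Their Dirichlet integral is at least $l$, and none of them is affine if $l\ge2$. ∎

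We compare $q$ with $\tau\mathcal C$ through the numbers

$$
d_l=\tau p_l-\lambda_{(l)}.
$$

We have $d_0=d_1=0$, while $d_l/\tau$ is strictly increasing in $\tau$ for $l\ge2$. In particular,

$$
d_2=(N-2)\tau-2(N+2)+\frac4{5+\gamma_2}\tag{3.3}
$$

is always negative if $N=2$. If $N\ge3$ it has exactly one zero $\tau_N$, and

$$
\frac{2N+16/5}{N-2}<\tau_N<\frac{2N+4}{N-2}.\tag{3.4}
$$

We define the critical tension by $\tau_4^*=9$, and by $\tau_N^*=\tau_N$ for $N\ge5$.

**Lemma 3.5.** *Let $N\ge4$ and $\tau\ge\tau_N^*$. Then $d_2\ge0$, and $d_l>0$ for all $l\ge3$. If $\tau>\tau_N^*$, there exists $c>0$ such that $d_l\ge cp_l$ for all $l\ge2$.*

*Proof.* The polynomial $p_l/l$ has non-negative coefficients and equals $1$ at $l=1$. Hence $G(l)=(p_l/l-1)/(l-1)$ is also a polynomial with non-negative coefficients. By (3.2),

$$
\frac{d_l}{l(l-1)}=\tau G(l)-(2l+N-2)+\frac{l(l-1)}{2l+1+\gamma_l}.\tag{3.6}
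$$

Let $N=4$ and $\tau=9$. Then $G(l)=(l+4)/6$ and $\gamma_l<1$ for $l\ge2$, so (3.6) is greater than

$$
\tfrac32(l+4)-(2l+2)+\tfrac12(l-2)=3.
$$

Let now $N\ge5$, and take $\tau$ equal to the lower bound in (3.4). The function $F(l)=\tau G(l)-(2l+N-2)$ is convex for $l\ge0$. Since $G(2)=(N-2)/2$ and $G(3)=(N-2)(N+3)/12$, we find

$$
F(2)=-\frac25,\qquad F(3)=\frac{5N^2-7N-96}{30}.
$$

If $N\ge6$, then $F(3)>0$, and by convexity $F(l)>0$ for all $l\ge3$. If $N=5$, then $\tau=22/5$ and $F(4)=11/30$, so $F(l)>0$ for all $l\ge4$. In the remaining case $N=5$, $l=3$, we have $F(3)=-1/5$, while the last term in (3.6) exceeds $3/4$.

The first assertion now follows from the monotonicity of $d_l/\tau$. If $\tau>\tau_N^*$, all the $d_l$ with $l\ge2$ are positive. Since $\lambda_{(l)}\sim\frac32l^3$, the ratio $d_l/p_l$ tends to $\tau-9$ if $N=4$ and to $\tau$ if $N\ge5$. This gives the second assertion. ∎

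## 4. Optimality of the constant density. A quantitative inequality

We normalize the densities by $\int_S\rho\,d\omega=1$. Then $d\mu=\rho\,d\omega$, $\lambda_2(\rho)=\min q(f)/\operatorname{Var}_\mu f$, and $\lambda_2(1)=\tau$.

For $a\in B$ consider the Möbius transformation of $S$

$$
\phi_a(x)=a+\frac{(1-|a|^2)(x+a)}{|x+a|^2}.
$$

A direct computation gives

$$
a\cdot\phi_a(x)-a\cdot x=\frac{2\big(|a|^2-(a\cdot x)^2\big)}{|x+a|^2}\ge\frac{|a|^2-(a\cdot x)^2}{2}.\tag{4.1}
$$

The map $a\mapsto\int\phi_a\,d\mu$ extends continuously to $\overline B$ as the identity on $S$, so it vanishes at some $a\in B$. Throughout this section $a$ denotes such a point. Then $\operatorname{Var}_\mu\phi_a=1$, and $\mathcal C(\phi_a)=\mathcal C(x)=1$ by Theorem 2.5. Therefore

$$
\tau-\lambda_2(\rho)\ge\tau-q(\phi_a)=\sum_{l\ge2}d_l\|(\phi_a)_l\|^2.\tag{4.2}
$$

### 4.1. Global optimality

**Theorem 4.3.** *Let $N\ge4$ and $\tau\ge\tau_N^*$. Then $\lambda_2(\rho)\le\tau$, with equality only for $\rho=1$. If $\tau>\tau_N^*$, there exists $c=c(N,\tau)>0$ such that*

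$$
\lambda_2(\rho)\le\tau-c\min\big\{1,\|\rho-1\|^2_{H^{-3/2}(S)}\big\}.\tag{4.4}
$$

*Proof.* The inequality follows from (4.2) and Lemma 3.5. If equality holds, $\phi_a$ has no components of degree $l\ge3$. For $a\ne0$, however, $a\cdot\phi_a$ is a non-polynomial function of $a\cdot x$. Hence $a=0$, and each coordinate $x_i$ has zero $\mu$-mean and minimizes the Rayleigh quotient. Its Euler equation is $\tau x_i=\tau\rho x_i$, so $\rho=1$.

Let $\tau>\tau_N^*$ and $\delta=\tau-\lambda_2(\rho)$. Integrating (4.1) with respect to $\omega$ gives $|(\phi_a)_0|\ge|a|/4$. By (4.2), Lemma 3.5 and the identities $\mathcal C(\phi_a)=\|\phi_a\|^2=1$,

$$
\delta\ge c\big(1-\|(\phi_a)_1\|^2\big)\ge c|(\phi_a)_0|^2\ge c|a|^2/16.
$$

In proving (4.4) we may assume that $\delta$ is small, so that $|a|\le1/2$ and $\lambda_2(\rho)\ge\tau/2$.

The quadratic form $q-\lambda_2(\rho)\operatorname{Var}_\mu$ lies between $0$ and $q$, and its value at $\phi_a$ is at most $\delta$. We apply the Cauchy–Schwarz inequality for this form to $\phi_a$ and $f\phi_a$, where $\|f\|_{H^{3/2}}\le1$, and obtain

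$$
\Big|q(\phi_a,f\phi_a)-\lambda_2(\rho)\int f\rho\,d\omega\Big|\le C\sqrt\delta.
$$

On the other hand,

$$
q(\phi_a,f\phi_a)=q(x,fx)+O(|a|)=\tau\int f\,d\omega+O(\sqrt\delta).
$$

It follows that $|\int f(\rho-1)\,d\omega|\le C\sqrt\delta$, which proves (4.4). ∎

### 4.2. Local optimality

Near the constant density only the sign of $d_2$ matters.

**Theorem 4.5.**

*i) If $N\ge3$ and $\tau>\tau_N$, there exists $\eta>0$ such that $\lambda_2(\rho)<\tau$ whenever $0<\|\rho-1\|_{L^1(\omega)}<\eta$.*

*ii) If $N=2$, or if $N\ge3$ and $\tau<\tau_N$, there exist smooth densities $\rho_s$, converging smoothly to $1$ as $s\to0^+$, such that $\lambda_2(\rho_s)>\tau$.*

*Proof.* i) Take $\eta\le1/4$. Integrating (4.1) with respect to $\mu$ gives $\eta|a|\ge|a|^2/8$, so $|a|\le8\eta$. In every $C^k$ norm,

$$
\phi_a=x+2\big(a-(a\cdot x)x\big)+O(|a|^2).
$$

Since $d_l$ has polynomial growth, the sum in (4.2) equals $4d_2(N-1)N^{-2}|a|^2+O(|a|^3)$. For small $\eta$ this is positive unless $a=0$. If $a=0$, then $\lambda_2(\rho)\le\tau$, and equality forces $\rho=1$ as above.

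ii) Put $\beta_l=\lambda_{(l)}/\tau-1$. Then $\beta_l\ge1$ for $l\ge2$, and $\beta_2>N-1$ because $d_2<0$. For $\xi\in\mathbb R^N$, the function $Z_\xi=x_1(\xi\cdot x)-\xi_1/N$ is a spherical harmonic of degree two. Consider the quadratic form

$$
T(\xi)=\frac{\xi_1^2}{N^2}-\frac{\|Z_\xi\|^2}{\beta_2},\qquad\text{with}\qquad\operatorname{tr}T=\frac1{N^2}\Big(1-\frac{N-1}{\beta_2}\Big)>0.
$$

If $P$ is a trace-free quadratic form, then $\int P(x)(\xi\cdot x)^2d\omega=\frac{2}{N(N+2)}P(\xi)$. We can therefore choose $P$ so that this integral is the trace-free part of $T$. We set $\rho_s=1+sx_1+s^2P$.

Up to a constant, any $f\in H^{3/2}(S)$ has the form $\xi\cdot x+w$ with $w_0=w_1=0$. Expanding the variance,

$$
\begin{aligned}
\frac{q(f)}\tau-\operatorname{Var}_\mu f={}&\sum_{l\ge2}\beta_l\|w_l\|^2-2s\int Z_\xi w_2\,d\omega\\
&+s^2\Big(\frac{\xi_1^2}{N^2}-\int P(x)(\xi\cdot x)^2d\omega\Big)+O\big(s^3|\xi|^2+s\|w\|^2\big).
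\end{aligned}
$$

Completing the square in $w_2$, we see that for small $s$ this is at least

$$
s^2\big(N^{-1}\operatorname{tr}T-Cs\big)|\xi|^2+s\|w\|^2,
$$

which is positive for non-constant $f$. The minimum defining $\lambda_2(\rho_s)$ is attained, so $\lambda_2(\rho_s)>\tau$. ∎

## 5. Concentration at a boundary point. The Weinstock inequality

In this section $N=4$ and $\Omega$ is of class $C^4$. We denote by $A$ the second fundamental form of $\partial\Omega$ and by $K=\operatorname{tr}A$ the mean curvature, so that $K=3$ on $\partial B$. Points of $S$ are denoted by $\theta$.

### 5.1. The half-space

Write $z=(y,t)\in\mathbb R^4_+=\mathbb R^3\times\,]0,\infty[$ and $J=2/(1+|y|^2)$. The pull-back of $\omega$ under $\Phi$ is $(2\pi^2)^{-1}J^3dy$, and $|\nabla\Phi|^2=3J^2$. Given $\varepsilon>0$ and a function $v$ on $\mathbb R^4_+$, we define $T_\varepsilon v$ on $S$ by

$$
T_\varepsilon v\big(\Phi(y/\varepsilon)\big)=v(y,0).
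$$

**Lemma 5.1.** *If $v\in H^2(\mathbb R^4_+)$ has bounded support, then $\int_{\mathbb R^4_+}|D^2v|^2\ge18\pi^2\,\mathcal C(T_\varepsilon v)$.*

*Proof.* By scaling we may take $\varepsilon=1$. For real $h\in H^2(0,\infty)$ and $k>0$,

$$
\int_0^\infty h''^2+2k^2h'^2+k^4h^2=\int_0^\infty(h''+2kh'+k^2h)^2+2k\Big(h'(0)+\frac k2h(0)\Big)^2+\frac32k^3h(0)^2.
$$

Taking the Fourier transform in $y$, we get $\int|D^2v|^2\ge\frac32\int|\xi|^3|\hat v(\xi,0)|^2d\xi$. We conclude by Theorem 2.5, since $\frac32\cdot3!\cdot2\pi^2=18\pi^2$. ∎

We extend $\Phi-e_4$ to the half-space by means of the $\mathbb R^4$-valued maps

$$
V=\Big(\int_1^\infty\frac{4sy\,ds}{(|y|^2+(s+t)^2)^2},\ \frac{-2}{|y|^2+(1+t)^2}\Big),\qquad W=V-\frac t2V_t.
$$

The map $V$ is harmonic, $W$ is biharmonic, and both equal $\Phi-e_4$ at $t=0$. Differentiation under the integral sign gives

$$
|D^kV|+|D^kW|\le C_k(1+|z|)^{-1-k},\qquad k\ge0.\tag{5.2}
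$$

For a function $g=g(y)$ we set

$$
\mathcal L_gv=gD^2v_t-D^2(gv_t)=-\nabla g\otimes\nabla v_t-\nabla v_t\otimes\nabla g-v_tD^2g.
$$

**Lemma 5.3.** *For every $v\in H^2(\mathbb R^4_+)$ with bounded support,*

$$
\int_{\mathbb R^4_+}D^2W^\alpha:D^2v=18\pi^2\int_S\theta_\alpha\,T_1v\,d\omega.\tag{5.4}
$$

*Moreover $\int D^2W^\alpha:D^2W^\beta=\frac92\pi^2\delta_{\alpha\beta}$. If $g(y)=\frac12Ay\cdot y$ with $A$ symmetric, then*

$$
2\int_{\mathbb R^4_+}D^2W:\mathcal L_gW=-13\pi^2\operatorname{tr}A.\tag{5.5}
$$

*Proof.* Let $\Psi=-V_t(\cdot,0)$. We claim that

$$
-\Delta\Psi=-V_{ttt}(\cdot,0)=6J^3\Phi.
$$

For the last component this is a direct differentiation. For the first three, put $k(s)=4y(|y|^2+s^2)^{-2}$ and note that $-\int_1^\infty sk'''\,ds=k''(1)-k'(1)=96y(1+|y|^2)^{-4}$.

We have $\Delta W=-V_{tt}$, while $W_t=-\Psi/2$ and $W_{tt}=0$ at $t=0$. Integrating by parts,

$$
\int_{\mathbb R^4_+}D^2W^\alpha:D^2v=\int_{t=0}(\Delta_yW^\alpha_t+\Delta W^\alpha_t)\,v\,dy=-\frac32\int_{t=0}\Delta\Psi^\alpha\,v\,dy,
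$$

which is (5.4). By (5.2) and a cut-off argument, this identity also holds for smooth $v$ with $|D^kv|\le C(1+|z|)^{-k}$, $k\le2$. The choice $v=W^\beta$ gives the second assertion.

The choice $v=gW_t^\alpha$, together with $2D^2W:D^2W_t=\partial_t|D^2W|^2$, gives

$$
2\int_{\mathbb R^4_+}D^2W:\mathcal L_gW=-\int_{\mathbb R^3}g\Big(|D^2\Phi|^2+\frac12|\nabla\Psi|^2+\frac32\Psi\cdot\Delta\Psi\Big)dy.
$$

The bracket is radial, so $g$ may be replaced by $\frac16(\operatorname{tr}A)|y|^2$. Since $\int|y|^2\Psi\cdot\Delta\Psi=-\int|y|^2|\nabla\Psi|^2+3\int|\Psi|^2$, the right-hand side equals

$$
-\frac{\operatorname{tr}A}6\Big(\int|y|^2\big(|D^2\Phi|^2-|\nabla\Psi|^2\big)+\frac92\int|\Psi|^2\Big).
$$

As $V$ is the Poisson extension of $\Phi-e_4$, we have $\widehat{\partial_j\Phi}=in_j\hat\Psi$ with $n=\xi/|\xi|$. Hence $\int|\Psi|^2=\int|\nabla\Phi|^2=12\pi^2$. By (5.2), the Fourier transforms of $D^2\Phi$ and $\nabla\Psi$ belong to $H^1(\mathbb R^3)$. We apply the pointwise identity

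$$
\sum_j|\nabla(n_jF)|^2=|\nabla F|^2+2|\xi|^{-2}|F|^2
$$

to $F=\xi_i\hat\Psi$, sum over $i$ and integrate. By Plancherel's theorem,

$$
\int|y|^2\big(|D^2\Phi|^2-|\nabla\Psi|^2\big)=2\int|\Psi|^2.
$$

Formula (5.5) follows, because $\frac16\cdot\frac{13}2\cdot12\pi^2=13\pi^2$. ∎

### 5.2. The trial maps

Given $x_0\in\partial\Omega$, choose Cartesian coordinates centered at $x_0$ in which $\Omega$ is locally $\{x_4>g(x_1,x_2,x_3)\}$, with $g(0)=0$ and $\nabla g(0)=0$. Then $D^2g(0)=A(x_0)$. Let $X(y,t)=(y,t+g(y))$.

There exists $r_0>0$, independent of $x_0$, such that $X$ is a volume-preserving diffeomorphism on $\{|z|<2r_0\}$, with $X(z)\in\Omega$ exactly when $t>0$, and such that $g$ is uniformly bounded in $C^4$ there. Fix a smooth radial function $0\le\chi\le1$, supported in $\{|z|<2r_0\}$ and equal to $1$ on $\{|z|\le r_0\}$. For small $\varepsilon>0$ we define $U:\Omega\to\mathbb R^4$ by

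$$
U\circ X=e_4+v,\qquad v(z)=\chi(z)W(z/\varepsilon),
$$

and by $U=e_4$ outside the chart. On the boundary $U=(1-\chi)e_4+\chi\Phi(y/\varepsilon)$, whence

$$
1-C\varepsilon^2\le|U|^2\le1\qquad\text{on }\partial\Omega.\tag{5.6}
$$

If $\varphi=w\circ X$, the chain rule gives

$$
(D^2w)\circ X=D^2\varphi+\mathcal L_g\varphi+\varphi_{tt}\nabla g\otimes\nabla g.\tag{5.7}
$$

In particular, with $R=\varepsilon+|z|$ and $A=A(x_0)$,

$$
|(D^2w)\circ X-D^2\varphi|\le C(|A|+R)\big(R|D^2\varphi|+|\nabla\varphi|\big).\tag{5.8}
$$

**Lemma 5.9.** *Let $\ell=1+|A(x_0)|\,|\log\varepsilon|$.*

*i) As $\varepsilon\to0$, with constants depending only on $\Omega$,*

$$
\int_\Omega|D^2U|^2=18\pi^2-13\pi^2K(x_0)\varepsilon+O(\varepsilon^2\ell),\qquad
c\varepsilon^2|\log\varepsilon|\le\int_\Omega|\nabla U|^2\le C\varepsilon^2|\log\varepsilon|.
$$

*ii) For fixed $\tau$ we have $Q(U^\alpha,U^\beta)=\frac92\pi^2\delta_{\alpha\beta}+O(\varepsilon)$ and, uniformly in $w\in H^2(\Omega)$,*

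$$
Q(U^\alpha,w)=18\pi^2\int_S\theta_\alpha\,T_\varepsilon\big(\chi\,(w\circ X)\big)\,d\omega+O(\varepsilon\ell)\|w\|_{H^2}.
$$

*Proof.* By (5.2), $|D^kv|\le C\varepsilon R^{-1-k}$. Let $g_2$ and $g_3$ be the quadratic and cubic terms in the Taylor expansion of $g$. From (5.7),

$$
|(D^2U)\circ X|^2=|D^2v|^2+2D^2v:(\mathcal L_{g_2}v+\mathcal L_{g_3}v)+O\big(\varepsilon^2(|A|R^{-4}+R^{-3})\big).
$$

The remainder has integral $O(\varepsilon^2\ell)$. Each component of $v$ is even or odd in $y$, so the term containing $g_3$ is odd and has zero integral. In the other two terms, replacing $\chi$ by $1$ and integrating over $\mathbb R^4_+$ produces an error $O(\varepsilon^2)$. Rescaling and Lemma 5.3 now give the first formula.

The upper bound for $\int|\nabla U|^2$ follows from $|\nabla v|\le C\varepsilon R^{-2}$. For the lower bound, note that $|\nabla W(y,0)|\ge\sqrt3J$. By (5.2), $|\nabla W|\ge c|z|^{-2}$ on a set of the form $\{|y|>1,\ 0<t<c'|y|\}$, and it suffices to integrate over its part where $|z|<r_0/\varepsilon$.

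The first formula in ii) follows from i), (5.8), Lemma 5.3 and the estimate $\int\varepsilon^2R^{-5}=O(\varepsilon)$. For the second, let $\varphi=w\circ X$. By (5.8),

$$
\Big|Q(U^\alpha,w)-\int D^2v^\alpha:D^2\varphi\Big|\le C\varepsilon\int_{|z|<2r_0}(|A|+R)\big(R^{-2}|D^2\varphi|+R^{-3}|\nabla\varphi|\big).
$$

On the chart, $(|A|+R)R^{-2}$ is $O(\ell)$ in $L^2$, and $(|A|+R)R^{-3}$ is $O(\ell)$ in $L^{4/3}$. By the embedding $H^1\subset L^4$, the right-hand side is at most $C\varepsilon\ell\|w\|_{H^2}$.

Finally, we move the factor $\chi$ from $W(\cdot/\varepsilon)$ to $\varphi$. This costs $O(\varepsilon)\|w\|_{H^2}$, since $W(\cdot/\varepsilon)$ is $O(\varepsilon)$ in $C^2$ on $\{|z|\ge r_0\}$. The rescaled form of (5.4) completes the proof. ∎

### 5.3. Upper and lower bounds

When the tension is small, a high fundamental tone forces the mass to gather near one point. The maps $U$ can then be centered with a small value of $\varepsilon$.

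**Proposition 5.10.** *If $K>0$ on $\partial\Omega$, there exists $\tau_0>0$ such that $M\lambda_2(\rho)<18\pi^2$ for all $\tau\le\tau_0$ and all densities $\rho$.*

*Proof.* By (5.6) and Lemma 5.9 i), there exists $\varepsilon_0>0$ such that

$$
Q(U)<18\pi^2\min_{\partial\Omega}|U|^2
$$

for all $x_0$, all $\varepsilon\le\varepsilon_0$ and all $\tau\le1$. Suppose that $\tau\le1$ and $M\lambda_2(\rho)\ge18\pi^2$. By (2.2), we reach a contradiction if one of these maps has zero $\mu$-mean.

Applying (2.2) to the identity map, we obtain

$$
\iint|x-x'|^2d\mu\,d\mu=2\operatorname{Var}_\mu x\le\frac{8\tau|\Omega|}{18\pi^2}\le\tau|\Omega|.
$$

Hence $\int|x-x_*|^2d\mu\le\tau|\Omega|$ for some $x_*\in\partial\Omega$. We work in the coordinates centered at $x_*$ and fix a small $r\le\varepsilon_0$, depending only on $\Omega$. For $\eta\in\mathbb R^3$ with $|\eta|\le r$, let $U_{\eta,\varepsilon}$ be the trial map at $x_0=(\eta,g(\eta))$. Its tangent frame is chosen by orthonormalizing the coordinate tangent vectors of the graph, so it is continuous in $\eta$ and differs by $O(r)$ from the frame at $x_*$.

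On the half-ball $\mathcal H=\{|\eta|^2+\varepsilon^2\le r^2,\ \varepsilon\ge0\}$ define

$$
F(\eta,\varepsilon)=\int U_{\eta,\varepsilon}\,d\mu\quad(\varepsilon>0),\qquad F(\eta,0)=e_4.
$$

Since $\mu$ has no atoms, $F$ is continuous by dominated convergence. Define also $G:\partial\mathcal H\to S$ by $G=e_4$ on the flat face and $G=\Phi(-\eta/\varepsilon)$ on the open curved face. This map is continuous and sends the open curved face homeomorphically onto $S\setminus\{e_4\}$, so it has degree $\pm1$.

Let $(\eta,\varepsilon)$ lie on the curved face, and let $x\in\partial\Omega$ satisfy $|x-x_*|\le r/16$. The tangential coordinate $y$ of $x$ relative to $x_0$ satisfies $|y+\eta|\le r/16+Cr^2\le r/8$. Using $|\Phi(a)-\Phi(b)|\le2|a-b|(1+|b|^2)^{-1/2}$, we get

$$
|U_{\eta,\varepsilon}(x)-G(\eta,\varepsilon)|=|\Phi(y/\varepsilon)-\Phi(-\eta/\varepsilon)|\le\frac{2|y+\eta|}r\le\frac14.
$$

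The rest of $\partial\Omega$ has $\mu$-measure at most $256\tau|\Omega|/r^2$. This is at most $1/4$ if $\tau\le\tau_0$, for a suitable $\tau_0\le1$ depending only on $\Omega$. Then $|F-G|\le3/4$ on $\partial\mathcal H$. By homotopy invariance of the degree, $F$ vanishes in the interior of $\mathcal H$, which is the required contradiction. ∎

In the opposite direction, we construct a density for which the components of $U$ are almost eigenfunctions. It must be adjusted so that the four corresponding eigenvalues do not split at order $\varepsilon$.

**Proposition 5.11.** *Fix $\tau>0$ and $x_0\in\partial\Omega$. For all sufficiently small $\varepsilon$,*

$$
\Lambda(\Omega,\tau)\ge Q(U)-C\varepsilon^2\ell^2,
$$

*with $C$ independent of $\varepsilon$.*

*Proof. Step 1: the density.* Put $E=Q(U)$, $s=\varepsilon^{1/3}$ and $\Sigma=\{\Phi(y/\varepsilon):|y|\le s\}$. Then $\omega(S\setminus\Sigma)=O(\varepsilon^2)$. Let $\mathcal P$ be the space of restrictions to $S$ of polynomials of degree at most two. The assignments

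$$
1\mapsto1,\qquad\theta_\alpha\mapsto0,\qquad\theta_\alpha\theta_\beta\mapsto Q(U^\alpha,U^\beta)/E
$$

respect the relation $|\theta|^2=1$, and so define a linear functional on $\mathcal P$. By Lemma 5.9 ii), it differs by $O(\varepsilon)$ from integration over $\Sigma$ with respect to $\omega$. It is therefore represented in $L^2(\Sigma,\omega)$ by some $P\in\mathcal P$ with $P=1+O(\varepsilon)$.

Let $m=P\mathbf 1_\Sigma$, so that $\|1-m\|=O(\varepsilon)$. We identify $\Sigma$ with a portion of $\partial\Omega$ through $\Phi(y/\varepsilon)\leftrightarrow X(y,0)$. Then $U=\theta$ on $\Sigma$, and $d\mu=m\,d\omega$ is a probability measure on $\partial\Omega$ with bounded non-negative density. By construction,

$$
\int U\,d\mu=0,\qquad Q(\xi\cdot U)=E\int(\xi\cdot U)^2d\mu\quad\text{for all }\xi\in\mathbb R^4.\tag{5.12}
$$

In the next two steps, $w\in H^2(\Omega)$ is orthogonal in $L^2(\mu)$ to $1,U^1,\dots,U^4$, and $Q(w)=1$. All estimates are uniform in $w$.

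*Step 2: $\int w^2d\mu\le(54\pi^2)^{-1}$.* Let $\varphi=w\circ X$, so that $\|\nabla\varphi\|_{L^4}\le C$. Consider the half-annuli $\{r<|z|<2r,\ t>0\}$ with $r=2^js\le\sqrt s$, $j\ge0$. They are disjoint, and their number diverges as $\varepsilon\to0$. Hence $\|\nabla\varphi\|_{L^4(\mathcal A)}=o(1)$ on one of them, which we call $\mathcal A$.

Let $c$ be the mean of $\varphi$ on $\mathcal A$, and let $\psi(z)=\chi(r_0z/r)(\varphi(z)-c)$. The Poincaré and Hölder inequalities on $\mathcal A$, followed by (5.8), yield

$$
\|D^2\psi\|_{L^2}\le\|D^2\varphi\|_{L^2(|z|<2r)}+C\|\nabla\varphi\|_{L^4(\mathcal A)}\le1+o(1).
$$

The function $f=T_\varepsilon\psi$ equals $w-c$ on $\Sigma$. Using the orthogonality of $w$, the inequality $p_l\ge4$ for $l\ge2$, and Lemma 5.1, we obtain

$$
\int w^2d\mu\le\int(f-f_0-f_1)^2m\,d\omega\le\frac{1+o(1)}4\,\mathcal C(f)\le\frac{1+o(1)}{72\pi^2}.
$$

*Step 3: $|Q(U^\alpha,w)|\le C\varepsilon\ell$.* Choose now a constant $c$ with $\|w-c\|_{H^2}\le C$, and let $f=T_\varepsilon(\chi(\varphi-c))$. Lemma 5.1 gives $\|f-f_0\|\le C$. Since $f=w-c$ on $\Sigma$, we have $\int\theta_\alpha(f-f_0)m\,d\omega=0$. Consequently

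$$
\int\theta_\alpha f\,d\omega=\int\theta_\alpha(f-f_0)(1-m)\,d\omega=O(\varepsilon).
$$

The claim follows from Lemma 5.9 ii) applied to $w-c$.

*Step 4: conclusion.* Write any $u\in H^2(\Omega)$ as $c+\xi\cdot U+w$, with $w$ orthogonal to $1,U^1,\dots,U^4$ in $L^2(\mu)$. For small $\varepsilon$ we have $|\xi|^2\le5\int(\xi\cdot U)^2d\mu$ and $E<27\pi^2$. By Step 3, Young's inequality, (5.12) and Step 2,

$$
\begin{aligned}
Q(u)&\ge Q(\xi\cdot U)-C\varepsilon^2\ell^2|\xi|^2+\tfrac12Q(w)\\
&\ge(E-5C\varepsilon^2\ell^2)\int(\xi\cdot U)^2d\mu+27\pi^2\int w^2d\mu\\
&\ge(E-5C\varepsilon^2\ell^2)\operatorname{Var}_\mu u.
\end{aligned}
$$

We conclude by (2.1) and Remark 2.3. ∎

### 5.4. The Weinstock inequality

The two bounds combine into the main result of this section.

**Theorem 5.13.** *Let $\Omega\subset\mathbb R^4$ be a bounded domain of class $C^4$. Then $\Lambda(\Omega,\tau)\ge18\pi^2$ for all $\tau>0$, and there exists $\tau^*(\Omega)\in[0,\infty[$ such that*

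$$
\Lambda(\Omega,\tau)=18\pi^2\quad\Longleftrightarrow\quad\tau\le\tau^*(\Omega).
$$

*For $\tau<\tau^*(\Omega)$ the supremum is not attained. Moreover:*

*i) if $K>0$ on $\partial\Omega$, then $\tau^*(\Omega)>0$;*

*ii) if $K(x_0)<0$ or $A(x_0)=0$ at some point $x_0$, then $\tau^*(\Omega)=0$;*

*iii) $\tau^*(B)=9$, and (1.3) holds.*

*In particular, a convex domain of class $C^4$ satisfies (1.4) for some $\tau>0$ if and only if its mean curvature is everywhere positive.*

*Proof.* Proposition 5.11 and Lemma 5.9 i) give, for every $x_0$ and all small $\varepsilon$,

$$
\Lambda(\Omega,\tau)\ge18\pi^2-13\pi^2K(x_0)\varepsilon+c\tau\varepsilon^2|\log\varepsilon|-C\varepsilon^2\ell^2.
$$

Letting $\varepsilon\to0$ we obtain $\Lambda\ge18\pi^2$. If $K(x_0)<0$, the right-hand side exceeds $18\pi^2$ for small $\varepsilon$. The same happens if $A(x_0)=0$, because then $K(x_0)=0$ and $\ell=1$.

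By Remark 2.3, the set of tensions for which (1.4) holds is either empty or a bounded interval $]0,\tau^*]$. Strict monotonicity in $\tau$ excludes equality in (1.4) for $\tau<\tau^*$. This proves the general assertions and ii), and i) is Proposition 5.10. Theorem 4.3 gives $\Lambda(B,\tau)=2\pi^2\tau$ for $\tau\ge9$, which yields iii). Finally, on a convex boundary $K\ge0$, and $K$ vanishes only where $A$ does. ∎

We can now answer the first question of the introduction in every dimension.

**Corollary 5.14.** *On the unit ball of $\mathbb R^N$, the constant density maximizes the fundamental tone among densities of the same mass if and only if $N\ge4$ and $\tau\ge\tau_N^*$. In that case it is the only maximizer.*

*Proof.* Sufficiency and uniqueness are contained in Theorem 4.3. Necessity follows from Proposition 2.4 for $N=2,3$, from (1.3) for $N=4$, and from Theorem 4.5 ii) for $N\ge5$. ∎

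## 6. Concluding remarks

A change of variables in (2.1) gives $\Lambda(\alpha\Omega,\tau)=\alpha^{N-4}\Lambda(\Omega,\alpha^2\tau)$. The results on $B$ therefore extend to a ball of radius $\alpha$, with $\alpha^2\tau$ in place of $\tau$. For the same reason, at any fixed tension, all sufficiently small copies of a strictly mean convex domain in $\mathbb R^4$ satisfy (1.4). Such a domain need not be simply connected, as a thin tube around a closed curve shows.

The constant density loses its optimality in two different ways. For $N\ge5$, it ceases to be a global and a local maximizer at the same tension $\tau_N$. For $N=4$, we have $\tau_4<6$ by (3.4), and for $\tau_4<\tau<9$ the constant density is a strict local maximizer which is beaten by concentrated densities. On the disk it is not a local maximizer for any tension, although it is optimal for the membrane, which is the formal limit as $\tau\to\infty$.

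Two cases remain open. We have not computed $\Lambda(B,\tau)$ for $N\ge5$ and $\tau<\tau_N$. Also, Theorem 5.13 does not decide whether $\tau^*(\Omega)>0$ for a non-convex domain with $\min K=0$ and no flat points. This would require the terms of the expansion that are quadratic in $A$.
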